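\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\newcommand{\cc}{\mathbb{C}}
\newcommand{\qq}{\mathbb{Q}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\brk}{\operatorname{\underline{rank}}}
\newcommand{\td}{\operatorname{trdeg}}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Superlinear border rank for sparse tensors\\ with generic entries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A count of parameters shows that a generic $n\times n\times n$ tensor has rank $\Omega(n^2)$, but it gives nothing superlinear for a family with $O(n^2)$ free entries. We prove a much stronger bound for sparse tensors. Let $T$ be a complex tensor of order 3 whose $m$ nonzero entries are {\em generic}, that is, algebraically independent over $\qq$. If each slice contains at most $\Delta_1$ of them and each line at most $\Delta_2$, the border rank of $T$ is at least
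$$\frac{m}{36\max(\sqrt{\Delta_1},\Delta_2)}.$$

It follows that the product of $k\times k$ matrices requires $\Omega(k^{5/2})$ multiplications when each of its $k^3$ terms carries a generic weight. This is polynomially more than the ordinary product. Convolution of length $n$ with generic weights requires $\Omega(n^{3/2})$ multiplications. Strassen's direct sum conjecture holds up to a constant factor, even for border rank, for any number of independent generic tensors of the same format. In particular, tensors of superlinear border rank exist as soon as the number of nonzero entries is allowed to be superlinear. Our tensors are not explicit in the polynomial-time sense, although random integers of polynomial bit size can replace the generic entries.

The proof differentiates a decomposition, and then compares an inequality of Golod--Shafarevich type with Janson's inequality.
\end{abstract}

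\section{Introduction}

We begin with a description of tensor rank due to Koiran~\cite{koiran20}, which grew out of Strassen's commutator bound~\cite{strassen83}. An {\em extension} of size $r$ of a tuple $(A_1,\ldots,A_p)$ of matrices is a tuple $(Z_1,\ldots,Z_p)$ of $r\times r$ matrices such that $A_i$ is the upper left block of $Z_i$ for every $i$.

\begin{theorem}[Koiran]\label{th:koiran}
Let $T$ be the tensor with slices $A_1,\ldots,A_p\in M_n(\cc)$. The least size of an extension of $(A_1,\ldots,A_p)$ by commuting diagonalizable matrices lies between $\rk(T)$ and $\rk(T)+n$.
\end{theorem}

If diagonalizability is dropped, size $2n$ always suffices. The question left open in~\cite{koiran20} is how to rule out diagonalizable extensions of linear size or, equivalently, how to prove that a tensor has superlinear rank. For tensors constructible in polynomial time, the best published bounds are $3n-O(\log n)$ for rank~\cite{aft11} and $3n-o(n)$ for border rank~\cite{lovitz26}.

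As far as we know, the published superlinear bounds over $\cc$ all rest on counting. A decomposition with $r$ terms has $3nr$ parameters. Hence an $n\times n\times n$ tensor with $m$ algebraically independent entries has border rank
\begin{equation}\label{eq:count}
\brk(T)\geq \frac{m}{3n}.
\end{equation}
Independent entries can be imitated by huge integers or by suitable algebraic numbers~\cite[Chapter~9]{BCS}; see~\cite{narayanan26} for recent work in this direction. However, (\ref{eq:count}) is superlinear only when $m/n^2\to\infty$. The tensors of the usual bilinear problems have at most $n^2$ nonzero entries, so this argument is of little use for the following question.

\begin{problem}\label{pb:support}
Given a set $S$ of positions, how large can the rank of a tensor be if all its nonzero entries lie in $S$?
\end{problem}

Our main result replaces the denominator of~(\ref{eq:count}) by a quantity that measures only the local density of $S$. A {\em slice} of a tensor of order 3 is obtained by fixing any one of the three indices, and a {\em line} by fixing any two. We call a family of complex numbers {\em generic} if it is algebraically independent over~$\qq$.

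\begin{theorem}\label{th:intro}
Let $T\neq 0$ be a complex tensor of order 3 whose $m$ nonzero entries are generic. Suppose that each slice contains at most $\Delta_1$ nonzero entries, and each line at most $\Delta_2$. Then
$$\brk(T)\geq \frac{m}{36\max(\sqrt{\Delta_1},\Delta_2)}.$$
\end{theorem}

The format of $T$ does not appear in this bound. For a dense tensor we recover~(\ref{eq:count}) up to a constant. Theorem~\ref{th:main} is a more general statement, which allows any order and any transcendence degree.

\subsection{Results and methods}\label{sec:results}

We first apply Theorem~\ref{th:intro} to convolution and to matrix multiplication, with a constant weight attached to each term:
\begin{align}
c_l&=\sum_{i+j=l}w_{ij}\,a_ib_j &&(i,j,l\in\zz/n\zz),\label{eq:conv}\\
c_{il}&=\sum_{j=1}^k w_{ijl}\,a_{ij}b_{jl} &&(1\leq i,l\leq k).\label{eq:mm}
\end{align}

\begin{theorem}\label{th:weighted}
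For generic weights, the bilinear map~(\ref{eq:conv}) has border rank at least $n^{3/2}/36$, and the bilinear map~(\ref{eq:mm}) has border rank at least $k^{5/2}/36$.
\end{theorem}

When all weights equal 1, the ranks are $n$ and $O(k^{2.38})$~\cite{cw90}. So no arithmetic algorithm for~(\ref{eq:mm}) that works for all weights can match fast matrix multiplication, even if the weights may be preprocessed for free. Cohn and Umans~\cite{cohn13} studied the {\em smallest} rank of~(\ref{eq:mm}) over all nonzero weights, whereas Theorem~\ref{th:weighted} concerns the largest.

Tensors supported on the equation $i+j=l$ are those for which Landsberg and Micha{\l}ek proved the border rank bound $2.02n$~\cite{lm19}, and the bound $3n-o(n)$ of Lovitz~\cite{lovitz26} uses a block version of the same support. Their weights are explicit, but we know of no earlier superlinear bound on these supports for any choice of weights. In the language of Theorem~\ref{th:koiran}, the $n$ cyclic shift matrices with generic weights need commuting diagonalizable extensions of size $\Omega(n^{3/2})$ (Corollary~\ref{cor:commute}).

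Our second application concerns direct sums. Strassen conjectured that rank is additive~\cite{strassen73}. Additivity was disproved by Sch\"onhage for border rank~\cite{schonhage81} and by Shitov for rank~\cite{shitov19}. These counterexamples leave open how much can be saved by computing many unrelated maps together. For $q$ generic tensors of size $k$ the sum of the ranks is of order $qk^2$, while~(\ref{eq:count}) gives only $k^2/3$ and flattening gives $qk$. We show that only a constant factor can be saved.

\begin{theorem}\label{th:sum}
Let $T_1,\ldots,T_q$ be complex tensors of order $d\geq 3$ and of the same format, whose entries taken all together are generic. Then
$$\brk(T_1\oplus\cdots\oplus T_q)\geq\frac{1}{4d^2}\sum_{i=1}^q\rk(T_i).$$
\end{theorem}

For $1\leq k\leq n$ this yields $n\times n\times n$ tensors with at most $nk^2$ nonzero entries and border rank at least $nk/72$. Rank never exceeds the number of nonzero entries. Hence superlinear border rank is possible exactly when a superlinear number of nonzero entries is allowed. To our knowledge, it was not known that a tensor with $n^{1.99}$ nonzero entries can have superlinear rank.

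Section~\ref{sec:applications} contains further consequences. The direct sum of $q\leq k^3$ copies of {\em one} generic $k\times k\times k$ tensor has border rank $\Omega(q^{1/3}k^2)$, and the Kronecker square of this tensor has border rank $\Omega(k^{7/3})$. We also show that random integers can replace the generic entries in Theorem~\ref{th:intro}, at the cost of a factor~2. For~(\ref{eq:conv}), integers of $O(\sqrt n)$ bits are enough.

Here is the idea of the proof. Suppose that $T=\sum_{a=1}^r u_a\otimes v_a\otimes w_a$, and differentiate this identity with respect to one entry of $T$. On the left we get a single monomial $x_iy_jz_l$. On the right, each term keeps two of its three factors. Thus all $m$ monomials of $T$ are consequences of the $3r$ quadratic relations $u_a\otimes v_a$, $u_a\otimes w_a$, $v_a\otimes w_a$. This is the computation behind Terracini's lemma~\cite{terracini11}, and a comparison of dimensions in degree 3 gives~(\ref{eq:count}).

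We compare dimensions in very high degree instead. We impose the relations on every pair of factors of a long tensor power, whose length is a Poisson variable with mean $t$ times the number of variables. On average, any $3r$ quadratic relations leave a fraction at least $\exp(-3rt^2)$ of the dimension. The $m$ monomials leave a fraction at most $\exp(-\Omega(mt^3))$, provided that $t$ is small compared to $1/\sqrt{\Delta_1}$ and $1/\Delta_2$. Therefore $r=\Omega(mt)$.

The first estimate is modelled on the Golod--Shafarevich inequality~\cite{gs64}. It is also close to the quantum Lov\'asz local lemma of Ambainis, Kempe and Sattath~\cite{aks12}, which bounds the relative dimension left by local linear constraints. We give a direct proof. The second estimate comes from Janson's inequality~\cite{jlr90,alonspencer}. We have not seen these tools used before to bound tensor rank.

\subsection{Connection to barrier results}\label{sec:barriers}

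Rank methods, which apply a linear map from tensors to matrices, cannot prove superlinear bounds for $n\times n\times n$ tensors~\cite{egow18}. In fact they cannot go beyond $2n-1$~\cite{lovitz26}. This limitation holds whether or not the tensor is explicit, so Theorems~\ref{th:weighted} and~\ref{th:sum} are out of their reach by polynomial factors. Our argument is not subject to it, because it works with the derivatives of $T$ along a family and not with the rank of a matrix built from $T$. For a different way around these barriers, see~\cite{dolezalek26}.

We do not solve the problem of constructing a tensor of superlinear rank in polynomial time. Our bounds say nothing about any particular tensor with rational entries (see Remark~\ref{rem:source}). Moreover, $m\leq n\Delta_1$ in format $n\times n\times n$, so the bound of Theorem~\ref{th:intro} is at most $\sqrt{mn}/36$. What we do is lower the number of free entries needed for a superlinear bound from $\omega(n^2)$ to $\omega(n)$.

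\subsection{Organization of the paper}

Section~\ref{sec:background} fixes notation and states the general theorem. In Section~\ref{sec:relations} we pass from a decomposition to a small space of relations. Section~\ref{sec:counting} contains the two dimension estimates and the proof of the general theorem. The applications are derived in Section~\ref{sec:applications}.

\section{Background on tensor rank}\label{sec:background}

Fix an order $d\geq3$ and a format $n_1\times\cdots\times n_d$. The rank of a complex tensor is the least number of terms in an expression $\sum_a u_{a1}\otimes\cdots\otimes u_{ad}$ for it. Let $\sigma_r$ be the closure of the set of tensors of rank at most $r$. The Euclidean and Zariski closures agree, and $\sigma_r$ is an irreducible variety defined over $\qq$. The border rank $\brk(T)$ is the least $r$ such that $T\in\sigma_r$. It is at most $\rk(T)$, and it does not increase when we pass to a subtensor. An arithmetic circuit over $\cc$ for the bilinear map with tensor $T$ needs at least $\rk(T)/2$ nonscalar multiplications and divisions~\cite{strassen73}, \cite[Chapter~14]{BCS}.

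Throughout the paper, $F=\cc((\eps))$ is the field of formal Laurent series. We write $O(\eps)$ for any tensor with coordinates in $\eps\,\cc[[\eps]]$. The following description of border rank is standard.

\begin{lemma}\label{lem:border}
If $\brk(T)\leq r$, there are vectors $u_{ai}\in F^{n_i}$ such that
\begin{equation}\label{eq:border}
\sum_{a=1}^r u_{a1}\otimes\cdots\otimes u_{ad}=T+O(\eps).
\end{equation}
\end{lemma}

See~\cite[Section~20.6]{BCS}. The argument is the same in every order: one takes a curve of decompositions whose image has $T$ in its closure, and expands its coordinates in a local parameter at a point of its smooth completion lying over $T$.

\subsection{Supports and transcendence degree}

Let $\Sigma$ be the disjoint union of the $d$ index sets, and let $N=|\Sigma|=n_1+\cdots+n_d$. The elements of $\Sigma$ are called {\em letters}. We identify a position $s$ in the tensor with the set of its $d$ letters, and write $T_s$ for the corresponding entry.

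For a nonempty set $S$ of positions, let $\Delta_j(S)$ be the largest number of positions of $S$ that contain a given set of $j$ letters. Put
$$\kappa(S)=\max_{1\leq j\leq d-1}\Delta_j(S)^{1/(d-j)}.$$
Note that $\kappa(S)\geq1$. For $d=3$ we have $\kappa(S)=\max(\sqrt{\Delta_1(S)},\Delta_2(S))$.

Given a tensor $T$, let $K$ be the subfield of $\cc$ generated by the entries outside $S$. We denote by $\td_S(T)$ the transcendence degree of $K(T_s:s\in S)$ over $K$. We can now state the general form of our result.

\begin{theorem}\label{th:main}
For every complex tensor $T$ of order $d\geq3$ and every nonempty set $S$ of positions,
$$\brk(T)\geq\frac{\td_S(T)}{4d^2\,\kappa(S)}.$$
\end{theorem}

Theorem~\ref{th:intro} is the case where $d=3$ and $S$ is the support of $T$.

\section{From decompositions to relations}\label{sec:relations}

Let $V=F^{n_1}\oplus\cdots\oplus F^{n_d}=F^{\Sigma}$. The space $V^{\otimes\ell}$ has a standard basis $(e_\omega)$ indexed by the words $\omega\in\Sigma^\ell$. We regard tensors of format $n_1\times\cdots\times n_d$ as elements of $V^{\otimes d}$. A position $s$ then corresponds to the word that lists its letters in the order of the $d$ index sets, and we write $e_s$ for its basis vector.

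A {\em space of relations of degree} $c\geq2$ is an $F$-subspace $R\subseteq V^{\otimes c}$ that is stable under the permutations of the $c$ factors. For a set $I\subseteq\{1,\ldots,\ell\}$ of size $c$, let $R_I\subseteq V^{\otimes\ell}$ be the subspace with $R$ in the factors indexed by $I$ and $V$ in each of the other factors. Put
$$J_\ell=\sum_{|I|=c}R_I.$$
Thus $J_\ell=0$ for $\ell<c$. The space $J_\ell$ is stable under the permutations of the factors, and $J_\ell\otimes V\subseteq J_{\ell+1}$.

Number the letters from $1$ to $N$ and give letter $i$ the {\em height} $2^i$. The height of a word is the sum of the heights of its letters, counted with multiplicity. Distinct positions have distinct heights. We say that $Y\in V^{\otimes\ell}$ has {\em leading word} $\omega$ if
$$Y=e_\omega+X+O(\eps),$$
where $X$ is a complex linear combination of basis vectors whose words have strictly smaller height than $\omega$.

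\begin{lemma}\label{lem:independent}
Elements of $V^{\otimes\ell}$ with distinct leading words are linearly independent over $F$.
\end{lemma}
\begin{proof}
Consider the square matrix formed by their coordinates at these leading words, with rows and columns listed in the same order of nondecreasing height. Its entries lie in $\cc[[\eps]]$. Modulo $\eps$ it is triangular with ones on the diagonal, so its determinant is nonzero.
\end{proof}

\begin{proposition}\label{prop:relations}
Suppose that $\brk(T)\leq r$, and let $m=\td_S(T)$. There are a space of relations $R$ of degree $d-1$ and a set $S'\subseteq S$ of size $m$ such that:
\begin{itemize}
\item[(i)] $\dim_F R\leq r\cdot d!$.
\item[(ii)] Every $s\in S'$ is the leading word of some $Y_s\in J_d$.
\end{itemize}
\end{proposition}
\begin{proof}
Take a decomposition~(\ref{eq:border}). Let $R$ be spanned by the tensors obtained from the $r$ terms $u_{a1}\otimes\cdots\otimes u_{ad}$ by deleting one factor and arranging the other $d-1$ factors in any order. There are at most $r\cdot d\cdot(d-1)!$ such tensors, which gives~(i).

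Let $K$ be the field generated by the entries outside $S$, and let $\partial:\cc\to\cc$ be a derivation that vanishes on $K$. Applied to each coefficient of a Laurent series, it defines a derivation of $F$ that maps $\eps\,\cc[[\eps]]$ into itself. We apply it to each coordinate of~(\ref{eq:border}) and obtain
$$\partial T+O(\eps)=\sum_{a=1}^r\sum_{i=1}^d u_{a1}\otimes\cdots\otimes\partial u_{ai}\otimes\cdots\otimes u_{ad}.$$
The right-hand side lies in $J_d$. These derivations form a complex vector space, so the tensors $\partial T$ form a complex vector space $L$. We have shown that for every $X\in L$, the space $J_d$ contains an element of the form $X+O(\eps)$. Moreover, every tensor in $L$ vanishes outside $S$.

Next we check that $\dim L\geq m$. Choose $s_1,\ldots,s_m\in S$ whose entries are algebraically independent over $K$, and complete these entries to a transcendence basis of $\cc$ over $K$. In characteristic zero, derivations extend to algebraic extensions. Hence the partial derivative with respect to $T_{s_i}$ extends to a derivation $\partial_i$ of $\cc$ that vanishes on $K$. The entry of $\partial_iT$ at $s_j$ is 1 if $i=j$ and 0 otherwise, so $\partial_1T,\ldots,\partial_mT$ are linearly independent.

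Finally, order the positions of $S$ by decreasing height and apply Gaussian elimination to these $m$ tensors. We obtain $m$ elements of $L$ with distinct leading words, all in $S$. Let $S'$ be the set of these words. Adding $O(\eps)$ does not change a leading word, and (ii) follows.
\end{proof}

\section{From relations to lower bounds}\label{sec:counting}

For a space of relations $R$, put
$$h_\ell=\dim_F\left(V^{\otimes\ell}/J_\ell\right),\qquad H(t)=\sum_{\ell\geq0}h_\ell\frac{t^\ell}{\ell!}.$$
Since $h_0=1$ and $0\leq h_\ell\leq N^\ell$, the series converges everywhere and $H(t)\geq1$ for $t\geq0$. We will bound $H$ from below using part~(i) of Proposition~\ref{prop:relations}, and from above using part~(ii).

\subsection{Few relations leave a large quotient}

\begin{proposition}\label{prop:gs}
If $R$ has degree $c$ and dimension $\rho$, then for all $t\geq0$,
$$H(t)\geq\exp\left(Nt-\rho\,\frac{t^c}{c!}\right).$$
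\end{proposition}
\begin{proof}
The quotient $Q=V^{\otimes(\ell+1)}/(J_\ell\otimes V)$ has dimension $Nh_\ell$. We have
$$J_{\ell+1}=J_\ell\otimes V+\sum_{I\ni\,\ell+1}R_I,$$
and the last sum has $\binom{\ell}{c-1}$ terms. Fix one of them, and identify $R_I$ with $R\otimes V^{\otimes(\ell+1-c)}$. The factors outside $I$ are all among the first $\ell$. Therefore the subspace $R\otimes J_{\ell+1-c}$ of $R_I$ is contained in $J_\ell\otimes V$, and the image of $R_I$ in $Q$ has dimension at most $\rho\,h_{\ell+1-c}$. It follows that
$$h_{\ell+1}\geq Nh_\ell-\binom{\ell}{c-1}\rho\,h_{\ell+1-c},$$
where the last term is absent for $\ell<c-1$. Multiplying by $t^\ell/\ell!$ and summing over $\ell\geq 0$ gives
$$H'(t)\geq\left(N-\rho\,\frac{t^{c-1}}{(c-1)!}\right)H(t)\qquad(t\geq0).$$
Divide by $H(t)$ and integrate, using $H(0)=1$.
\end{proof}

\subsection{Many leading words leave a small quotient}

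Let $S'$ be a set of positions. We call a set of letters {\em free} if it contains no position of $S'$. Let $\Sigma_p$ be the random subset of $\Sigma$ that includes each letter independently with probability $p$.

\begin{lemma}\label{lem:words}
Suppose that every $s\in S'$ is the leading word of some $Y_s\in J_d$. Then for $t\geq0$ and $p=1-e^{-t}$,
$$H(t)\leq e^{Nt}\,\Pr[\Sigma_p\text{ is free}].$$
\end{lemma}
\begin{proof}
Let $\omega\in\Sigma^\ell$ be a word whose set of letters contains some $s\in S'$. For each of the $d$ letters of $s$, choose a place where it occurs in $\omega$. Put $Y_s$ in these $d$ factors, in the matching order, and keep the letters of $\omega$ in the other factors. The result lies in $J_\ell$. It has leading word $\omega$ because height is additive. By Lemma~\ref{lem:independent}, $\dim J_\ell$ is at least the number of such words. In other words, $h_\ell$ is at most the number of words of length $\ell$ whose set of letters is free.

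The words whose set of letters is exactly $X$ have exponential generating function $(e^t-1)^{|X|}$. Hence
$$H(t)\leq\sum_{X\text{ free}}(e^t-1)^{|X|}=e^{Nt}\sum_{X\text{ free}}p^{|X|}(1-p)^{N-|X|},$$
as claimed.
\end{proof}

Janson's inequality (\cite{jlr90}, \cite[Theorem~8.1.1]{alonspencer}) states that
\begin{equation}\label{eq:janson}
\Pr[\Sigma_p\text{ is free}]\leq\exp(-\mu+\Lambda/2).
\end{equation}
Here $\mu=\sum_{s\in S'}p^{|s|}$, and $\Lambda$ is the sum of $p^{|s\cup s'|}$ over the ordered pairs of distinct elements $s,s'\in S'$ with $s\cap s'\neq\emptyset$.

\begin{lemma}\label{lem:janson}
Let $S'\subseteq S$ have size $m$, and let $p=1/(2d\,\kappa(S))$. Then
$$\Pr[\Sigma_p\text{ is free}]\leq\exp\left(-\tfrac23\,mp^d\right).$$
\end{lemma}
\begin{proof}
We have $\mu=mp^d$. For $s\in S'$ and $1\leq j\leq d-1$, at most $\binom dj\Delta_j(S)$ positions $s'\in S'$ satisfy $|s\cap s'|=j$. Each of them contributes $p^{2d-j}$ to $\Lambda$. Since $\Delta_j(S)\,p^{d-j}\leq(2d)^{-(d-j)}$, we get
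$$\Lambda\leq mp^d\sum_{j=1}^{d-1}\binom dj(2d)^{-(d-j)}\leq\mu\left(\Bigl(1+\frac1{2d}\Bigr)^d-1\right)\leq(\sqrt e-1)\,\mu\leq\frac23\,\mu.$$
The claim follows from~(\ref{eq:janson}).
\end{proof}

\subsection{Proof of the general theorem}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $r=\brk(T)$ and $m=\td_S(T)$, and take $R$ and $S'$ from Proposition~\ref{prop:relations}. Put $p=1/(2d\,\kappa(S))$ and define $t>0$ by $p=1-e^{-t}$. We apply Proposition~\ref{prop:gs} with $c=d-1$ and $\rho\leq r\cdot d!$. Together with Lemmas~\ref{lem:words} and~\ref{lem:janson}, it gives
$$\exp\left(-d\,r\,t^{d-1}\right)\leq e^{-Nt}H(t)\leq\exp\left(-\tfrac23\,mp^d\right).$$
Therefore
\begin{equation}\label{eq:compare}
d\,r\,t^{d-1}\geq\tfrac23\,mp^d.
\end{equation}
It remains to compare $t$ and $p$. We have $t\leq e^{t/2}-e^{-t/2}=p/\sqrt{1-p}$. Since $d\geq3$ and $p\leq1/(2d)$, Bernoulli's inequality shows that
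$$(1-p)^{(d-1)/2}\geq1-\frac{d-1}{4d}\geq\frac34.$$
Hence $t^{d-1}\leq\frac43\,p^{d-1}$. Now~(\ref{eq:compare}) yields $r\geq mp/(2d)=m/(4d^2\kappa(S))$.
\end{proof}

\begin{remark}\label{rem:source}
The same bound on $r$ holds whenever $(A_1\otimes\cdots\otimes A_d)\,\Theta=T+O(\eps)$, where the $A_i$ are matrices over $F$ and $\Theta$ is any tensor of format $r\times\cdots\times r$ with rational entries. Indeed $\partial\Theta=0$, so in Proposition~\ref{prop:relations} we may generate $R$ by the images of the $dr$ slices of $\Theta$. Thus the method does not distinguish the diagonal tensor from any other rational tensor of the same size.
\end{remark}

\section{Applications}\label{sec:applications}

\subsection{Weighted products and commuting extensions}

\begin{proof}[Proof of Theorem~\ref{th:weighted}]
The tensor of~(\ref{eq:conv}) has the $n^2$ entries $w_{ij}$ at the positions $(i,j,i+j)$. Each slice contains $n$ of them and each line contains one. Theorem~\ref{th:intro} gives $n^2/(36\sqrt n)$.

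The tensor of~(\ref{eq:mm}) has the $k^3$ entries $w_{ijl}$ at the positions $((i,j),(j,l),(i,l))$. Each slice contains $k$ of them and each line at most one. Theorem~\ref{th:intro} gives $k^3/(36\sqrt k)$.
\end{proof}

If we keep only the terms of~(\ref{eq:conv}) with $i,j\geq0$ and $i+j<n$, we obtain a weighted product of polynomials modulo $X^n$. It has $n(n+1)/2$ terms, so its border rank is at least $n^{3/2}/72$ for generic weights. The obvious upper bounds for~(\ref{eq:conv}) and~(\ref{eq:mm}) are $n^2$ and $k^3$, and we do not know the true exponents.

\begin{corollary}\label{cor:commute}
For $i\in\zz/n\zz$, let $A_i\in M_n(\cc)$ be the weighted cyclic shift defined by $A_ie_j=w_{ij}e_{i+j}$. If the weights are generic, every extension of this tuple by commuting diagonalizable matrices has size at least $n^{3/2}/36$.
\end{corollary}
\begin{proof}
The $A_i$ are the slices of the tensor of~(\ref{eq:conv}) in the first direction. Apply Theorems~\ref{th:koiran} and~\ref{th:weighted}.
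\end{proof}

Diagonalizability therefore costs a factor $\Omega(\sqrt n)$ for this tuple, since the matrices $\left(\begin{smallmatrix}A_i&-A_i\\A_i&-A_i\end{smallmatrix}\right)$ form a commuting extension of size $2n$. This last construction is attributed to Zuiddam in~\cite{koiran20}.

\subsection{Direct sums and Kronecker squares}

\begin{proof}[Proof of Theorem~\ref{th:sum}]
Let the common format be $k_1\times\cdots\times k_d$ with $k_1\leq\cdots\leq k_d$. The support $S$ of the direct sum has $qk_1\cdots k_d$ elements. A single letter determines the summand, so $\Delta_j(S)\leq k_d^{d-j}$ for $j\geq1$, and $\kappa(S)\leq k_d$. By Theorem~\ref{th:main},
\begin{equation}\label{eq:sum}
\brk(T_1\oplus\cdots\oplus T_q)\geq\frac{q\,k_1\cdots k_{d-1}}{4d^2}.
\end{equation}
On the other hand $\rk(T_i)\leq k_1\cdots k_{d-1}$, since one term suffices for each choice of the first $d-1$ indices.
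\end{proof}

This example shows that Theorem~\ref{th:intro} is optimal up to its constant factor for direct sums of generic tensors of any one format. Now take $d=3$ and $q=\lfloor n/k\rfloor\geq n/(2k)$ summands of size $k$, and pad with zeros. We obtain the $n\times n\times n$ tensors announced in the introduction, with at most $nk^2$ nonzero entries and border rank at least $nk/72$.

There is a similar statement for symmetric rank, that is, for the least number of cubes of linear forms whose sum is a given cubic form.

\begin{corollary}
Let $f_1,\ldots,f_q$ be complex cubic forms in disjoint sets of $k\geq3$ variables, whose coefficients taken all together are generic. The symmetric rank of $f_1+\cdots+f_q$ is $\Theta(qk^2)$.
\end{corollary}
\begin{proof}
Choose three disjoint groups of $\lfloor k/3\rfloor$ variables in each $f_i$. They define a subtensor of the symmetric tensor of $f_1+\cdots+f_q$ to which~(\ref{eq:sum}) applies. This gives the lower bound $q\lfloor k/3\rfloor^2/36$. For the upper bound, the rank is at most $qk^2$ and symmetric rank is at most four times rank~\cite[Section~2.1]{koiran20}.
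\end{proof}

We can also treat repeated copies of a single tensor. Recall that the Kronecker product $X\boxtimes Y$ of two tensors of order 3 has the entry $X_{ijl}Y_{i'j'l'}$ at position $((i,i'),(j,j'),(l,l'))$.

\begin{corollary}\label{cor:copies}
Let $T$ be a $k\times k\times k$ tensor with generic entries, where $k\geq2$.
\begin{itemize}
\item[(i)] For $1\leq q\leq k^3$, the direct sum of $q$ copies of $T$ has border rank at least $q^{1/3}k^2/288$.
\item[(ii)] $\brk(T\boxtimes T)\geq\lfloor k/2\rfloor^{7/3}/288$.
\end{itemize}
\end{corollary}
\begin{proof}
(i) Let $g=\lfloor q^{1/3}\rfloor$, so that $q^{1/3}/2\leq g\leq k$. In each direction choose $g$ disjoint groups of $\lfloor k/g\rfloor\geq k/(2g)$ indices. They define $g^3$ subtensors of $T$ with no position in common. Restrict $g^3$ of the copies of $T$ to these subtensors, one for each. By~(\ref{eq:sum}), the resulting direct sum has border rank at least
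$$\frac{g^3}{36}\left(\frac{k}{2g}\right)^2=\frac{gk^2}{144}\geq\frac{q^{1/3}k^2}{288}.$$

(ii) Let $k'=\lfloor k/2\rfloor$ and $r=\brk(T\boxtimes T)$. Choose two subtensors $T',T''$ of $T$ of size $k'$ with no position in common. Then $\brk(T'\boxtimes T'')\leq r$. The pairs $(X,Y)$ with $\brk(X\boxtimes Y)\leq r$ form a variety defined over $\qq$. It contains the generic point $(T',T'')$, so it is the whole space. Take $X=T'$, and let $Y$ be the diagonal tensor of size $k'$ with ones on its diagonal. Then $X\boxtimes Y$ is the direct sum of $k'$ copies of $T'$, and (i) applies.
\end{proof}

The tensor $T\boxtimes T$ has size $n=k^2$, so (ii) is a superlinear bound $\Omega(n^{7/6})$.

\subsection{Integer entries}

Theorem~\ref{th:main} shows more than the existence of one tensor of high rank on a given support. It shows that the tensors of low rank have large codimension. As our last result, we use this to replace generic entries by integers of moderate size.

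\begin{theorem}\label{th:integers}
Let $S$ be a nonempty set of positions in format $n\times n\times n$. Let $r$ and $b$ be positive integers with
$$r\leq\frac{|S|}{72\,\kappa(S)},\qquad b\geq\frac{12\,nr}{|S|}.$$
Choose the entries of $T$ in $S$ independently and uniformly from $\{1,\ldots,2^b\}$, and set the other entries to 0. Then $\brk(T)>r$ with probability at least $1-2^{-nr}$.
\end{theorem}

In the proof, the degree of an affine variety is the sum of the degrees of its irreducible components. We use B\'ezout's inequality $\deg(W\cap W')\leq\deg W\cdot\deg W'$~\cite{heintz83}. We also use the fact that the intersection of $W$ with any number of hypersurfaces of degree at most $D$ has degree at most $\deg W\cdot D^{\dim W}$~\cite[Proposition~2.3]{hs80}.

\begin{proof}
Let $W=\sigma_r\cap\cc^S$. This variety is defined over $\qq$, so it contains a point whose coordinates have transcendence degree $\dim W$ over $\qq$. Theorem~\ref{th:main} applied to this point gives
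$$\dim W\leq36\,\kappa(S)\,r\leq|S|/2.$$

The variety $\sigma_r$ is the closure of the image of a cubic polynomial map on $\cc^{3nr}$. A general affine subspace of codimension $\dim\sigma_r$ meets it in $\deg\sigma_r$ points, all of which lie in this image. Their preimage is defined by $\dim\sigma_r\leq3nr$ equations of degree at most 3, so it has at most $3^{3nr}$ irreducible components. Each component maps to a single point. Hence $\deg W\leq\deg\sigma_r\leq27^{nr}$.

The grid $\{1,\ldots,2^b\}^S$ is an intersection of hypersurfaces of degree $2^b$. It therefore contains at most $27^{nr}\,2^{b|S|/2}$ points of $W$. The probability that $T\in W$ is at most
$$27^{nr}\,2^{-b|S|/2}\leq(27/64)^{nr}\leq2^{-nr},$$
which proves the theorem.
\end{proof}

For example, random weights in $\{1,\ldots,2^b\}$ give border rank greater than $n^{3/2}/72$ in~(\ref{eq:conv}) when $b=\lceil\sqrt n/6\rceil$, and greater than $k^{5/2}/72$ in~(\ref{eq:mm}) when $b=\lceil k^{3/2}/6\rceil$. In both cases the probability of failure is exponentially small.

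\end{document}
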